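# The exact cost of overspecifying the number of groups in panel models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study M-estimation of linear and nonlinear panel models whose slopes take $G^0$ distinct values, when $G>G^0$ groups are fitted. For fixed $G$, the estimator is known to be uniformly consistent. We show that consistency holds simultaneously for all $G$ from $G^0$ to $N$, and we determine the size of the error. The largest slope error has exact order $\sqrt{\log G/T}$. This holds for every $G^0<G\le N$ if $N$ is polynomial in $T$ and enough moments exist, and for a polynomial range of $G$ otherwise. For diverging $G$ we also find the constant. With $p$ slopes and a common asymptotic variance whose largest eigenvalue is $\sigma^2$, the squared error is asymptotic to $2\sigma^2T^{-1}\min\{(1+2/p)\log G,\log N\}$. We also obtain the limit of the estimator for fixed $G$, and the order of the smallest penalty that selects $G^0$ consistently.

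**Keywords:** Nonlinear panel, Group structure, Overspecification, K-means, Exact rate, Quantization

**JEL classification:** C13, C23, C33, C38

## 1. Introduction

Latent groups offer a compromise between pooling a panel and estimating each individual separately. Lin and Ng (2012) and Bonhomme and Manresa (2015) estimate them by methods of K-means type, and Su, Shi and Phillips (2016) use penalization. The true number of groups $G^0$ is rarely known, so one needs to know what is lost by fitting too many.

The closest earlier work is Liu, Schick, Shang, Zhang and Zhou (2018), published as Liu, Shang, Zhang and Zhou (2020). We use the numbering of the 2018 version. Their main result is that, for fixed $G\ge G^0$, the grouped M-estimator is uniformly consistent and does not mix true groups. Their Lemma A.20 bounds the root mean squared error at a rate slower than $T^{-1/4}$.

Other results cover related models. Zhu, Xu and Fan (2025) give upper bounds for overspecified network autoregressions with fixed $G$. The supplement to Bonhomme and Manresa (2015) computes the effect of fitting two groups to one in a Gaussian model. Dzemski and Okui (2021) obtain rates under misclassification when $G=G^0$. To our knowledge, the exact uniform rate of the overspecified M-estimator has not been determined, even for fixed $G$, nor has its dependence on $G$. We make three contributions.

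First, we prove matching upper and lower bounds of order $\sqrt{\log G/T}$ for the uniform error. They hold simultaneously in $G$, so $G$ may be chosen from the data. For fixed $G>G^0$ the rate is exactly $T^{-1/2}$, with no factor $\log N$ and no gain from a larger cross-section.

Second, we find the exact constant as $G\to\infty$. The largest error behaves like the largest of $\min\{G^{1+2/p},N\}$ individual estimation errors. With one regressor and $N$ proportional to $T$, fitting $N^{1/3}$ groups is therefore, to first order, as bad in the uniform norm as not grouping at all.

Finally, we identify the limit of the estimator for fixed $G$, and show that $1/T$ is the critical order of the penalty for selecting $G^0$.

The factor $1+2/p$ is known from the radius of optimal quantizers of a fixed Gaussian law; see Pagès and Sagna (2012) and Junglen (2011). Comparing the gain from inserting a center with the cost of deleting one is also a known device (Kanungo et al., 2004; Graf, Luschgy and Pagès, 2008). Those results do not cover our problem. Here the points being clustered are finitely many estimates from dependent and possibly discrete data, and each has its own variance and its own random, nonquadratic loss.

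Section 2 describes the model, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

*Notation:* $[m]=\{1,\dots,m\}$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. Limits are taken as $N,T\to\infty$ jointly, and "w.p.a.1" means with probability approaching one. The positive constants $k,K$ may change from line to line, and never depend on $i,N,T,G$.

## 2. Panel Data Model with Overspecified Groups

We observe $(X_{it},Y_{it})$ for $i\in[N]$ and $t\in[T]$. Individual $i$ has an unknown group $g_i^0\in[G^0]$ and a true parameter $\tau_i^0=(\beta^0_{g_i^0},\alpha_i^0)\in\mathbb K\times\mathbb A$. The sets $\mathbb K\subset\mathbb R^p$ and $\mathbb A\subset\mathbb R$ are compact, and $p$ and $G^0$ are fixed. Group $g$ has $N_g$ members.

For a criterion $\psi$ and $\tau=(\beta,\alpha)$, put
$$\widehat H_i(\tau)=\frac1T\sum_{t=1}^T\psi(X_{it},Y_{it},\tau),\qquad H_i(\tau)=E\widehat H_i(\tau).$$
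The estimator with $G$ groups is any global maximizer in
$$\widehat\Psi_G=\max_{(\beta_g)\in\mathbb K^G,\ (\alpha_i)\in\mathbb A^N,\ (g_i)\in[G]^N}\ \frac1N\sum_{i=1}^N\widehat H_i(\beta_{g_i},\alpha_i).\tag{2.1}$$

**Example 1.** The linear model has $\psi=-(y-\beta'x-\alpha)^2$.

**Example 2.** The logit model has $\psi=y(\beta'x+\alpha)-\log(1+e^{\beta'x+\alpha})$.

We measure the error by
$$\mathcal E_G=\max_{i\in[N]}\|\widehat\beta_{\widehat g_i}-\beta^0_{g_i^0}\|,\qquad \mathcal R_G=\max_{i\in[N]}\min_{g\in[G^0]}\|\widehat\beta_{\widehat g_i}-\beta^0_g\|.$$
The first is the uniform error of Liu et al. (2018). The second concerns the fitted slopes alone and ignores misclassification.

## 3. Asymptotic theory

### 3.1. Consistency and Detection of Group Structure

**Assumption A1.**

(a) The individual time series are independent across $i$.

(b) Each series is stationary, with strong mixing coefficients at most $\bar\alpha(t)=\exp(-C_0t^{b_0})$, where $C_0,b_0>0$.

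(c) For every $\epsilon>0$, $\chi(\epsilon):=\inf_i\inf_{\|\tau-\tau_i^0\|\ge\epsilon}[H_i(\tau_i^0)-H_i(\tau)]>0$.

(d) $d_0:=\min_{g\ne g'}\|\beta_g^0-\beta_{g'}^0\|>0$, with $d_0=\infty$ if $G^0=1$.

(e) The function $\psi(x,y,\cdot)$ is bounded in absolute value by $Q(x,y)$ and is Lipschitz with constant $Q(x,y)$. For some $B_1>0$ and $b_1\in(0,\infty]$, $\sup_iP(Q(X_{i1},Y_{i1})>v)\le\exp(1-(v/B_1)^{b_1})$ for all $v>0$.

(f) $N_g/N\to\pi_g>0$ for each $g\in[G^0]$.

**Assumption A2.** $\log N=o(T^\gamma)$ for some $\gamma\in(0,1)$ with $1/\gamma\ge1/b_0+1/b_1$.

**Remark 1.** Assumption A1 is that of Liu et al. (2018). Assumption A2 is weaker than their growth condition, which corresponds to $1/\gamma=2+1/b_0+1/b_1$.

**Theorem 1.** *Under Assumptions A1 and A2, $\max_{G^0\le G\le N}\mathcal E_G\xrightarrow{P}0$. Hence, w.p.a.1, for all these $G$ we have $\mathcal E_G=\mathcal R_G$, and every estimated group is contained in a true group.*

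The proof adapts the argument of Liu et al. (2018). It needs no derivatives of $\psi$, which their classification theorem assumes.

### 3.2. Exact Rate of Convergence

Dots denote derivatives in $\tau$. Let $A_i=-E\ddot\psi(X_{i1},Y_{i1},\tau_i^0)$, and let $w_{it}$ consist of the first $p$ coordinates of $A_i^{-1}\dot\psi(X_{it},Y_{it},\tau_i^0)$. Define
$$S_i=T^{-1/2}\sum_{t=1}^Tw_{it},\qquad \Sigma_i=\lim_{T\to\infty}\operatorname{Var}(S_i),\qquad \sigma_i^2=\lambda_{\max}(\Sigma_i).$$
Thus $\Sigma_i$ is the asymptotic variance of the slope estimated from individual $i$ alone.

**Assumption A3.**

(a) For some $\delta_0>0$, each ball $\{\|\tau-\tau_i^0\|\le\delta_0\}$ lies in $\mathbb K\times\mathbb A$. On these balls $\psi$ has continuous derivatives up to order three, bounded by $J(x,y)$, where $\sup_iEJ^{q_0}(X_{i1},Y_{i1})<\infty$ for some $q_0>2$.

(b) $\inf_i\lambda_{\min}(A_i)>0$.

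(c) $\inf_i\lambda_{\min}(\Sigma_i)>0$.

**Remark 2.** Parts (a) and (b) require fewer derivatives and moments than Assumption A3 of Liu et al. (2018). They make explicit the interiority behind the first-order conditions used there. Part (c) is the eigenvalue bound in their Assumption A4(a); a lower bound on the error needs some such nondegeneracy. In Examples 1 and 2, $q_0$ can be arbitrarily large if the observations have uniformly exponential tails.

Put
$$n_G=\min\{G^{1+2/p},N\},\qquad F(t)=\frac1N\sum_{i=1}^N\exp\Big(-\frac{t^2}{2\sigma_i^2}\Big).$$
For $n>1$, let $r(n)>0$ solve $F(r(n))=1/n$. Fix
$$0<a<\min\{1+p/2,\ q_0/2-1\},\qquad \mathcal G=\{G:\ G^0<G\le N,\ n_G\le T^a\}.$$
The set $\mathcal G$ eventually contains each fixed $G>G^0$. If $N\le T^a$, it contains every $G^0<G\le N$. The following is our main result.

**Theorem 2.** *Suppose Assumptions A1 and A3 hold.*

*(i) There are constants $0<k<K<\infty$ such that, w.p.a.1,*
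$$k\sqrt{\frac{\log G}{T}}\le\mathcal R_G\le K\sqrt{\frac{\log G}{T}}\qquad\text{for all }G\in\mathcal G.$$
*If $N\le T^b$ for some $b<q_0/2-1$, this holds for all $G^0<G\le N$.*

*(ii) For every sequence $\underline G\to\infty$,*
$$\max_{G\in\mathcal G,\ G\ge\underline G}\left|\frac{\sqrt T\,\mathcal R_G}{r(n_G)}-1\right|\xrightarrow{P}0.$$

*(iii) If Assumption A2 also holds, (i) and (ii) are true with $\mathcal E_G$ in place of $\mathcal R_G$.*

The statements about $\mathcal R_G$ on $\mathcal G$ need no growth condition linking $N$ and $T$.

**Corollary 1.** *Suppose Assumptions A1–A3 hold and $\max_{i\le N}\sigma_i\to\sigma$. Suppose also that, for each $\epsilon>0$, the fraction of individuals with $\sigma_i>\sigma-\epsilon$ has a positive limit inferior. If $G\in\mathcal G$ and $G\to\infty$, then*
$$\mathcal E_G^2=(1+o_P(1))\,\frac{2\sigma^2}{T}\min\Big\{\Big(1+\frac2p\Big)\log G,\ \log N\Big\}.$$

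**Remark 3.** Taking $G=N$ means estimating each individual separately. If $N\le T^a$, Theorem 2 gives $\mathcal E_G/\mathcal E_N\xrightarrow{P}1$ uniformly over $G\ge N^{p/(p+2)}$.

**Remark 4.** The bound $1+p/2$ on $a$ cannot be raised. Let the coordinates of $(X_{it},Y_{it})$ be independent random signs, independent over $i$ and $t$. Take
$$G^0=1,\qquad \psi=-\|x-\beta\|^2-(y-\alpha)^2,\qquad \mathbb K\times\mathbb A=[-1,1]^{p+1},\qquad N=\lceil e^{\log^2T}\rceil.$$
Assumptions A1–A3 hold for every $q_0$. By Hoeffding's inequality, the time averages $\bar X_i$ take at most $(1+4\sqrt T\log T)^p$ distinct values w.p.a.1. With $G=\lceil T^{p/2+\epsilon}\rceil$, each value receives its own group, so $\mathcal E_G=\max_i\|\bar X_i\|$. By the usual binomial tail bounds, this has order $T^{-1/2}\log T$, which exceeds the order $\sqrt{\log G/T}$.

### 3.3. Determination of Number of Groups

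Let $\widehat G$ maximize $\widehat\Psi_G-\eta_{NT}G$ over $G\in[G_{\max}]$, where $\eta_{NT}\ge0$. Any $G_{\max}$ with $G^0<G_{\max}\le N$ is allowed.

**Theorem 3.** *Suppose Assumptions A1 and A3 hold and $\eta_{NT}\to0$. There are constants $0<k<K$ such that $\widehat G=G^0$ w.p.a.1 if $T\eta_{NT}\ge K$, and $\widehat G>G^0$ w.p.a.1 if $T\eta_{NT}\le k$.*

Theorem 4 of Liu et al. (2018) requires a penalty of larger order than $T^{-1/2}$, a fixed $G_{\max}$ and a growth condition on $N$. Nishi (2025) studies such criteria in linear models with asymptotically negligible groups, which A1(f) excludes.

### 3.4. The Limit for a Fixed Number of Groups

Let $M_i^{-1}$ be the upper left $p\times p$ block of $A_i^{-1}$.

**Assumption A4.** The empirical distribution of $(g_i^0,M_i,\Sigma_i)_{i\le N}$ converges weakly to the law of some $(\mathsf g,M,\Sigma)$.

Given $(\mathsf g,M,\Sigma)$, let $\xi\sim N(0,\Sigma)$. A *configuration* is a list $\mathbf u=(j_l,u_l)_{l\in[G]}$ of points of $[G^0]\times\mathbb R^p$ in which every label in $[G^0]$ occurs. Set
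$$D^*(\mathbf u)=E\min_{l:\,j_l=\mathsf g}\tfrac12(u_l-\xi)'M(u_l-\xi).$$
Let $\widehat j_l$ label the true slope nearest to $\widehat\beta_l$, and put $\widehat u_l=\sqrt T(\widehat\beta_l-\beta^0_{\widehat j_l})$.

**Theorem 4.** *Suppose Assumptions A1, A3 and A4 hold, and fix $G>G^0$. Then $D^*$ attains its minimum, and the distance from $\widehat{\mathbf u}=(\widehat j_l,\widehat u_l)_{l\in[G]}$ to the set of minimizers tends to zero in probability.*

**Remark 5.** Let $p=1$ and $G=G^0+1$, and let $(M_i,\Sigma_i)$ equal $(M^{(g)},\Sigma^{(g)})$ throughout group $g$. Then a group maximizing $\pi_gM^{(g)}\Sigma^{(g)}$ is split, with fitted slopes $\beta_g^0\pm\sqrt{2\Sigma^{(g)}/(\pi T)}+o_P(T^{-1/2})$. This extends the Gaussian calculation of Bonhomme and Manresa (2015).

## 4. Conclusion

Overspecification preserves consistency for any number of groups, but a single extra group fixes the uniform rate at $T^{-1/2}$. Further groups cost a factor $\sqrt{\log G}$, and in the range $\mathcal G$ the cost stops growing at $G=N^{p/(p+2)}$.

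Like those of Liu et al. (2018), our results concern global maximizers of (2.1). We do not analyze local solutions of iterative algorithms, and we do not claim the exact constant outside $\mathcal G$.

# APPENDIX

We use five known inequalities. In (F1) and (F2), $\zeta_t$ is a centered function of $(X_{it},Y_{it})$. The Wasserstein distance of order $q$ is denoted by $W_q$.

**(F1)** (Shao and Yu, 1996, Theorem 4.1.) For $2<q<q'$ and any finite set $A$ of dates, $\|\sum_{t\in A}\zeta_t\|_q\le K|A|^{1/2}\max_t\|\zeta_t\|_{q'}$.

**(F2)** (Merlevède, Peligrad and Rio, 2011, Theorem 1 and Remark 1.) Let $|\zeta_t|\le Q(X_{it},Y_{it})+K$, let $\gamma$ be as in A2, and fix $\epsilon>0$. Then $P(|\sum_{t\le T}\zeta_t|>\epsilon T)\le KT\exp(-kT^\gamma)$. To apply their theorem, decrease $b_0$ until $1/\gamma=1/b_0+1/b_1$.

**(F3)** (Bonis, 2020, Theorem 1.) Let $V_j\in\mathbb R^p$ be i.i.d. and centered, with identity covariance. For $q\ge2$, $W_q(\nu^{-1/2}\sum_{j\le\nu}V_j,N(0,I))\le K\nu^{-1/2}$, where $K$ depends only on $p$, $q$ and a bound on $\|V_1\|_{q+2}$.

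**(F4)** (Esseen, 1966.) If $S\in\mathbb R^p$ has characteristic function $\phi$, then $\sup_xP(\|S-x\|\le h)\le K_ph^p\int_{\|v\|\le1/h}|\phi(v)|\,dv$.

**(F5)** (Fan and Yao, 2003, Proposition 2.6.) Let $U_1,\dots,U_m$ have modulus at most one and depend on time intervals at least $l$ apart. Then $|E\prod_jU_j-\prod_jEU_j|\le16(m-1)\bar\alpha(l)$.

Under A1 and A3, $Ew_{it}=0$ and $\|w_{it}\|\le KQ(X_{it},Y_{it})$. So every moment of $w_{it}$ is bounded uniformly in $i$. The covariance inequality for mixing sequences gives $\operatorname{Var}(\sum_{t\le m}w_{it})=m\Sigma_i+O(1)$ uniformly in $i$. All eigenvalues of the $\Sigma_i$ lie in a fixed interval $[\underline\sigma^2,\bar\sigma^2]\subset(0,\infty)$.

## A.1. Proofs of main theorems

**Proof of Theorem 1.** Let $B=\sup_iEQ(X_{i1},Y_{i1})$ and $\Delta=\max_i\sup_\tau|\widehat H_i(\tau)-H_i(\tau)|$. Each $H_i$ is $B$-Lipschitz. By (F2) and A2, w.p.a.1 each $\widehat H_i$ is $(B+1)$-Lipschitz. Applying (F2) on fixed finite nets then gives $\Delta\xrightarrow{P}0$.

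Fix $\epsilon>0$, and choose $\delta>0$ with $B\delta<\chi(\epsilon)/2$. Work on the event that $2\Delta\max_g(N/N_g)<\chi(\delta)$ and $4\Delta<\chi(\epsilon)$. This event does not involve $G$.

For $G\ge G^0$ the true parameter is feasible. Hence the nonnegative gaps $\Gamma_i=H_i(\tau_i^0)-H_i(\widehat\beta_{\widehat g_i},\widehat\alpha_i)$ have average at most $2\Delta$. Each true group $g$ therefore has a member with $\Gamma_i<\chi(\delta)$, so some fitted slope is within $\delta$ of $\beta_g^0$. Every member $i$ of group $g$ could use this slope together with $\alpha_i^0$. Thus $\Gamma_i\le B\delta+2\Delta<\chi(\epsilon)$ for all $i$, and $\mathcal E_G<\epsilon$. The other claims follow by taking $\epsilon<d_0/2$. □

From now on we assume only A1 and A3. We first rewrite (2.1) as a clustering problem. Let $\widetilde\tau_i=(\widetilde\beta_i,\widetilde\alpha_i)$ maximize $\widehat H_i$, and put
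$$\mu_g=\sqrt T\beta_g^0,\qquad x_i=\sqrt T\widetilde\beta_i,\qquad Z_i=x_i-\mu_{g_i^0}.$$
For $c\in\sqrt T\,\mathbb K$, define $d_i(c)\ge0$ by
$$d_i^2(c)=T\big[\widehat H_i(\widetilde\tau_i)-\max_\alpha\widehat H_i(c/\sqrt T,\alpha)\big].$$
In particular $d_i(x_i)=0$. For a finite set $C\subset\sqrt T\,\mathbb K$, let
$$d_i(C)=\min_{c\in C}d_i(c),\qquad D(C)=\frac1N\sum_id_i^2(C),\qquad I(C)=\sup_{z\in\sqrt T\mathbb K}[D(C)-D(C\cup\{z\})].$$

The set of *centers* $C_G=\{\sqrt T\widehat\beta_{\widehat g_i}:i\in[N]\}$ minimizes $D$ among sets of at most $G$ points, and
$$\widehat\Psi_G=\frac1N\sum_i\widehat H_i(\widetilde\tau_i)-\frac{D(C_G)}T.\tag{A.1}$$
For $c\in C_G$, let $V(c)$ be the nonempty set of individuals assigned to $c$. Each of them has $d_i(c)=d_i(C_G)$. With $\rho(c)=\min_g\|c-\mu_g\|$, we have $\sqrt T\mathcal R_G=\max_{c\in C_G}\rho(c)$.

The next three lemmas are proved in Section A.2.

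**Lemma A.1.** *Fix $0<b<q_0/2-1$. On an extended probability space there are independent $\xi_i\sim N(0,\Sigma_i)$ and a random set $\mathcal I\subset[N]$ of* regular *individuals with the following properties, for some constants $\kappa\ge1$ and $\varsigma\in(0,1/16)$ and all large $T$.*

*(a) For $i\in\mathcal I$, the function $d_i$ is $\kappa$-Lipschitz and $d_i(c)\ge\|c-x_i\|/\kappa$. Also $\|Z_i-\xi_i\|\le KT^{-\varsigma}\le1$ and $\|Z_i\|\le KT^{\varsigma}$.*

*(b) Uniformly over $i\in\mathcal I$ and bounded $u$, $d_i^2(\mu_{g_i^0}+u)=(1+o(1))\frac12(u-Z_i)'M_i(u-Z_i)$.*

*(c) $E[\|Z_i-S_i\|1\{i\in\mathcal I\}]\le KT^{-1/2}$.*

*(d) W.p.a.1, $\omega:=N^{-1}\sum_{i\notin\mathcal I}(1+\max_cd_i^2(c))<T^{-b}$.*

Define the weight of a center by $\mathcal W(c)=N^{-1}\sum_{i\in V(c)\cap\mathcal I}(1+\|\xi_i\|)^2$.

**Lemma A.2.** *There are constants $K_1,K_2\ge1$ such that, w.p.a.1, the following hold simultaneously in $G$.*

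*(a) $N^{-1}\sum_i(1+\|\xi_i\|)^21\{\|\xi_i\|\ge t\}\le Ke^{-kt^2}$ for all $t\ge0$.*

*(b) If $G<G^0$, then $D(C_G)\ge kT$. If $G\ge G^0$, then $D(C_G)\le K$ and each $\mu_g$ has a center within distance $K_1$.*

*(c) If $G\ge G^0$ and $i\in V(c)\cap\mathcal I$, then $\rho(c)\le K_2(1+\|\xi_i\|)$.*

*(d) If $|C_G|<G$, then $I(C_G)=0$. If $|C_G|\ge2$, then $I(C_G)\le D(C_G\setminus\{c\})-D(C_G)$ for every center $c$.*

*(e) If $G\ge G^0$ and a center $c$ has $\rho(c)>K_1$, then $I(C_G)\le\omega+K\mathcal W(c)$.*

**Lemma A.3.** *W.p.a.1, $I(C)\ge kG^{-1-2/p}$ for every $G\ge1$ with $G^{1+2/p}\le\min\{N,T^a\}$ and every $C$ with $1\le|C|\le G$.*

**Proof of Theorem 2.** Part (iii) follows from (i), (ii) and Theorem 1. Choose $b\in(a,q_0/2-1)$; for the last claim of (i), choose it so that $N\le T^b$. Work on the events of Lemmas A.1–A.3.

Let $G$ be in the range of (i). Write $C=C_G$, $n=n_G$, $r=r(n)$ and $\rho=\sqrt T\mathcal R_G$. Then $G\le n\le\min\{G^3,T^b\}$. There are two cases.

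- *Case I: $n=G^{1+2/p}\le T^a$.* Here $n\omega\le T^{a-b}$, and $I(C)\ge k/n$ by Lemma A.3.
- *Case II: all other $G$.* Either $G\in\mathcal G$ and $n=N\le T^a$, or $T^a<n\le N\le T^b$. In both situations $\log N\le K\log n$ and $\omega<1/N$. The latter forces all individuals to be regular, so $\omega=0$.

Use Lemma A.2(e) in Case I, and $V(c)\ne\emptyset$ in Case II. Every center with $\rho(c)>K_1$ then satisfies
$$\mathcal W(c)\ge k/n\ \text{ in Case I},\qquad \mathcal W(c)\ge1/N\ \text{ in Case II}.\tag{A.2}$$
Below, "large $G$" refers to a nonrandom threshold that does not depend on $N$ or $T$.

*Step 1: the upper bound in (i).* If $\rho(c)>\max\{K_1,2K_2\}$, Lemma A.2(a) and (c) give $\mathcal W(c)\le Ke^{-k\rho(c)^2}$. Comparing with (A.2) yields $\rho^2\le K\log n\le3K\log G$.

We can therefore fix $R=K_3\sqrt{\log n}$ so that
$$\rho\le R,\qquad \frac1N\sum_i(1+\|\xi_i\|)^21\{\|\xi_i\|\ge R\}\le n^{-2}.\tag{A.3}$$

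*Step 2: one more center gains little.* We show that, for $G\ge2G^0$,
$$I(C)\le K(\log n)/n.\tag{A.4}$$
By Lemma A.2(d), we may assume $|C|=G$. The balls of radius $R+1$ about the $\mu_g$ lie in $\sqrt T\,\mathbb K$, because $R=O(\sqrt{\log T})$. Partition their union into at most $G/2$ pieces of diameter at most $h=KRG^{-1/p}$.

One point from each piece, together with the $\mu_g$, forms a set of at most $G$ points. Optimality and (A.3) give
$$D(C)\le\omega+\kappa^2h^2+\kappa^2n^{-2}\le KG^{-2/p}\log n.$$

At least $G/2$ centers share a piece with another center. If such a center $c$ is deleted, each regular $i\in V(c)$ has loss at most $(d_i(C)+\kappa h)^2$. Summing Lemma A.2(d) over these centers gives
$$\tfrac G2I(C)\le2D(C)+2\kappa^2h^2+\omega.$$
Since $G^{-1-2/p}\le1/n$, this proves (A.4).

*Step 3: well-populated cubes have a center nearby.* Let $\lfloor\cdot\rfloor$ act coordinatewise. For $z\in\mathbb Z^p$ and $y\in\mathbb R^p$, put
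$$m_g(z)=\frac1N\#\{i:g_i^0=g,\ \lfloor\xi_i\rfloor=z\},\qquad \bar m_g(z)=Em_g(z),\qquad f_g(y)=\frac1N\sum_{i:g_i^0=g}e^{-y'\Sigma_i^{-1}y/2}.$$
Integrating the Gaussian density over a unit cube gives, for $\|y\|=O(\sqrt{\log n})$,
$$P(\lfloor\xi_i\rfloor=\lfloor y\rfloor)=e^{-y'\Sigma_i^{-1}y/2}n^{o(1)},\qquad \bar m_g(\lfloor y\rfloor)=f_g(y)n^{o(1)}.\tag{A.5}$$
Here $n^{o(1)}$ denotes a factor whose logarithm is $O(\sqrt{\log n})$, uniformly.

At most $N$ pairs $(g,z)$ have $N\bar m_g(z)\ge\log^2N$. By Chernoff's bound, all of them satisfy $m_g(z)\ge\bar m_g(z)/2$, except with probability $Ne^{-(\log^2N)/8}$. We work on this event as well.

We claim that there is a constant $K_4$ such that, for each fixed $\eta\in(0,1)$ and large $G$,
$$\bar m_g(z)\ge n^{-1+\eta}\quad\Longrightarrow\quad\operatorname{dist}(\mu_g+z,C)\le K_4.\tag{A.6}$$
Indeed, $Nn^{-1+\eta}\ge N^\eta\ge\log^2N$. So the regular individuals counted in $m_g(z)$ form a fraction at least $\frac12n^{-1+\eta}-\omega$ of the sample. By (A.4), this fraction exceeds $I(C)$.

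Their points $x_i$ lie within $1+\sqrt p$ of $\mu_g+z$. If the conclusion of (A.6) fails, each has $d_i(C)\ge(K_4-1-\sqrt p)/\kappa$. Inserting one of their points $x_j$ gives $d_i(x_j)\le2\kappa(1+\sqrt p)$. For $K_4$ large enough, each of their losses falls by at least one. The gain then exceeds $I(C)$, which is impossible.

*Step 4: the lower bounds.* Let $\theta=\underline\sigma^2/\bar\sigma^2$, and fix $\epsilon\in(0,1/4]$. The definition of $r$ gives $2\underline\sigma^2\log n\le r^2\le2\bar\sigma^2\log n$. Comparing the terms of $F$ one by one, we obtain
$$F((1-\epsilon)r)\ge n^{-1+\theta\epsilon},\qquad F((1+\epsilon)r)\le n^{-1-\theta\epsilon}.\tag{A.7}$$

Let $y_i$ be a leading eigenvector of $\Sigma_i$ of length $(1-\epsilon)r$. By (A.5) and (A.7),
$$\frac1N\sum_iP(\lfloor\xi_i\rfloor=\lfloor y_i\rfloor)\ge n^{-1+\theta\epsilon+o(1)}.$$
The left side is at most the sum of $\bar m_g(z)$ over the $O(r^p)$ pairs with $|\,\|z\|-(1-\epsilon)r|\le\sqrt p$. For large $G$, one of these pairs has $\bar m_g(z)\ge n^{-1+\theta\epsilon/2}$.

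By (A.6), a center lies within $K_4$ of $\mu_g+z$. The nearest of the $\mu_j$ to that center is $\mu_g$, since they are at least $d_0\sqrt T$ apart. Hence
$$\rho\ge(1-2\epsilon)r\qquad\text{for }G\ge G_1(\epsilon).$$
This is the lower bound in (ii). With $\epsilon=1/4$, it also gives the lower bound in (i) for $G\ge G_1(1/4)$.

The finitely many remaining $G>G^0$ eventually fall in Case I. For them $I(C)\ge k$, so $|C|=G>G^0$. Two centers then share a nearest $\mu_g$ and are at most $2\rho$ apart. Deleting one of them, Lemmas A.1(a) and A.2(d) give
$$k\le I(C)\le\omega+4\kappa\rho\sqrt{D(C)}+4\kappa^2\rho^2.$$
Since $D(C)\le K$ and $\omega\to0$, $\rho$ is bounded away from zero. This completes (i).

*Step 5: the upper bound in (ii).* The series $\sum_{z\ne0}\|z\|^{-p-1}$ converges. So Markov's inequality shows that, w.p.a.1,
$$m_g(z)\le\|z\|^{p+1}\bar m_g(z)\quad\text{for all }g\text{ and all }\|z\|\ge(\log\underline G)^{1/4}.\tag{A.8}$$
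Let $G\in\mathcal G$ with $G\ge\underline G$, and suppose a center $c$ has $\rho(c)\ge(1+3\epsilon)r$. Put
$$k_1=\frac1{2K_2},\qquad \delta=\frac{\epsilon}{4\kappa^2},\qquad \eta=\frac{\theta\delta k_1^2}3.$$
Take a regular $i\in V(c)$ with $\|\xi_i\|<R$, and write $g=g_i^0$ and $z=\lfloor\xi_i\rfloor$. Lemma A.2(c) gives $\|z\|\ge k_1r$ for large $G$. We claim that
$$\bar m_g(z)\le n^{-1-\eta}.\tag{A.9}$$

If $\|z\|\ge(1+\epsilon)r$, then $f_g(z)\le F(\|z\|)\le n^{-1-\theta\epsilon}$. Since $\eta<\theta\epsilon$, (A.5) gives (A.9).

If $\|z\|<(1+\epsilon)r$, then $\|c-x_i\|\ge2\epsilon r-1-\sqrt p\ge\epsilon r$. Because $c$ minimizes $d_i$ over $C$, every $c'\in C$ satisfies
$$\|c'-x_i\|\ge d_i(c')/\kappa\ge d_i(c)/\kappa\ge\epsilon r/\kappa^2=4\delta r.$$
The point $z'=\lfloor(1-\delta)z\rfloor$ has $\|\mu_g+z'-x_i\|\le2\delta r+1+2\sqrt p$. So no center is within $K_4$ of $\mu_g+z'$, and (A.6) gives $\bar m_g(z')<n^{-1+\eta}$. Therefore
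$$f_g(z)\le f_g((1-\delta)z)\,e^{-\delta\|z\|^2/(2\bar\sigma^2)}\le n^{-1+\eta+o(1)}\,n^{-3\eta}.$$
With (A.5), this proves (A.9).

There are $O(R^p)$ possible pairs $(g,z)$. Hence (A.3), (A.8) and (A.9) give, for large $G$,
$$\mathcal W(c)\le n^{-2}+KR^{2p+3}n^{-1-\eta}\le n^{-1-\eta/2}.$$
For $G\in\mathcal G$, Case II means $n=N$. So (A.2) gives $\mathcal W(c)\ge k/n$ in both cases, a contradiction for large $G$. Thus $\rho<(1+3\epsilon)r$. As $\epsilon$ is arbitrary, (ii) follows. □

**Proof of Theorem 3.** By (A.1), $\widehat G$ minimizes $D(C_G)+T\eta_{NT}G$. Lemma A.2(b) and $\eta_{NT}\to0$ exclude $G<G^0$. Lemmas A.2(b) and A.3 give, w.p.a.1 and for all $G>G^0$,
$$k\le I(C_{G^0})\le D(C_{G^0})-D(C_G)\le K.$$
So $G^0$ beats every larger $G$ if $T\eta_{NT}\ge2K$, and loses to $G^0+1$ if $T\eta_{NT}\le k/2$. □

**Proof of Theorem 4.** Let $\mathcal U_L$ be the compact set of configurations with all $\|u_l\|\le L$. By Lemmas A.2(d) and A.3, no fitted group is empty w.p.a.1. Theorem 2(i) and Lemma A.2(b) then give $\widehat{\mathbf u}\in\mathcal U_{L_0}$ w.p.a.1, for a constant $L_0$.

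Fix $L\ge L_0$, and let $C(\mathbf u)=\{\mu_{j_l}+u_l:l\in[G]\}$. By Lemma A.1(a), for large $T$ a regular individual $i$ uses only points of $C(\mathbf u)$ with $j_l=g_i^0$. Lemma A.1(a), (b) and (d) therefore give, uniformly on $\mathcal U_L$,
$$D(C(\mathbf u))=\frac1N\sum_i\min_{l:j_l=g_i^0}\tfrac12(u_l-\xi_i)'M_i(u_l-\xi_i)+o_P(1).$$
Irregular individuals contribute at most $\omega$ on the left. By Cauchy–Schwarz, they contribute $O_P(\omega^{1/2})$ on the right.

For each $\mathbf u$, the average on the right tends in probability to $D^*(\mathbf u)$, by Chebyshev's inequality and A4. Its Lipschitz constant on $\mathcal U_L$ is $O_P(1)$, so the convergence is uniform.

We finish as in Pollard (1981). Optimality gives $D^*(\widehat{\mathbf u})\le\min_{\mathcal U_L}D^*+o_P(1)$. Hence $\min_{\mathcal U_{L_0}}D^*=\min_{\mathcal U_L}D^*$ for every $L\ge L_0$, and this is the global minimum. Continuity of $D^*$ and compactness of $\mathcal U_{L_0}$ give the result. □

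## A.2. Proofs of relevant lemmas

We begin with two facts about $S_i$.

**Lemma A.4.** *For every $q>2$, $\sup_iW_q(S_i,N(0,\Sigma_i))\le K_qT^{-1/8}$.*

**Proof.** Put $m=\lfloor T^{1/2}\rfloor$, $l=\lfloor T^{1/4}\rfloor$ and $\nu=\lfloor T/(m+l)\rfloor$. Let $V_1,\dots,V_\nu$ be the sums of $w_{it}$ over blocks of length $m$ separated by gaps of length $l$. The other $O(T^{3/4})$ dates contribute $O(T^{-1/8})$ to $S_i$ in $L^q$, by (F1).

Let $V_j'$ be $V_j$ rounded to $T^{-1}\mathbb Z^p$ if $\|V_j\|\le T$, and zero otherwise. By (F1) with exponent $3q$, $\|V_j-V_j'\|_q\le K/T$.

Each $V_j'$ takes $O(T^{2p})$ values. Apply the definition of the mixing coefficient to each value and sum. This shows that making $V_j'$ independent of its predecessors changes their joint law by at most $KT^{2p}\bar\alpha(l)$ in total variation. So $(V_j')_{j\le\nu}$ can be coupled with independent copies, with disagreement probability at most $K\nu T^{2p}\bar\alpha(l)$. This is smaller than any power of $1/T$, while both sums are bounded by $K\nu T$. Thus $W_q(\sum_jV_j,\sum_jV_j^*)\le K$, where the $V_j^*$ are independent copies of $V_1$.

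Let $\Omega=\operatorname{Var}(V_1)=m\Sigma_i+O(1)$. By (F1) and A3(c), $\|\Omega^{-1/2}V_1\|_{q+2}\le K$. By (F3), $T^{-1/2}\sum_jV_j^*$ is within $K\nu^{-1/2}$ of $N(0,\nu\Omega/T)$ in $W_q$. Finally, $\nu\Omega/T=\Sigma_i+O(T^{-1/4})$. By A3(c), the square roots of these matrices also differ by $O(T^{-1/4})$. The triangle inequality completes the proof. □

The next lemma reaches almost down to the lattice scale $T^{-1/2}$. Its expansion is in the spirit of Tikhomirov (1980).

**Lemma A.5.** *For every $\epsilon>0$ and large $T$, $\sup_{i,x}P(\|S_i-x\|\le h)\le K_\epsilon h^p$ whenever $h\ge T^{-1/2+\epsilon}$.*

**Proof.** We may assume $\epsilon\le1/(8p+8)$. Let $\phi$ be the characteristic function of $S_i$. By (F4), it suffices to bound the integral of $|\phi|$ over $\|v\|\le T^{1/2-\epsilon}$.

Lemma A.4 gives $|\phi(v)|\le e^{-\underline\sigma^2\|v\|^2/2}+K\|v\|T^{-1/8}$. So the integral over $\|v\|\le T^\epsilon$ is bounded.

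Now let $T^\epsilon\le\|v\|\le T^{1/2-\epsilon}$. For a small constant $s>0$, put
$$u=v/\sqrt T,\qquad m=\lfloor s/\|u\|^2\rfloor,\qquad l=\lfloor T^{\epsilon/4}\rfloor.$$
Then $sT^{2\epsilon}-1\le m\le sT^{1-2\epsilon}$. Divide $[T]$ into $l$ blocks of length $m$, each followed by a gap of length $l$, and a final block. Let $U_j$ and $1+e_j$ be the values of $\exp(\mathrm i\,u'\sum_tw_{it})$ over the $j$th block and the $j$th gap. Then
$$\phi(v)=E\Big[\prod_{j\le l+1}U_j\prod_{j\le l}(1+e_j)\Big].$$
If $s$ is small enough, Taylor's formula and (F1) give $|EU_j|\le1-ks+Ks^{3/2}=:\varrho<1$ for $j\le l$.

Fix an integer $q\ge p/\epsilon$, and expand $\prod_j(1+e_j)=\sum_{A\subset[l]}\prod_{j\in A}e_j$. Group the sets with $|A|\ge q$ by their $q$ smallest elements. Their total is
$$\sum_{|B|=q}\ \prod_{j\in B}e_j\prod_{j>\max B}(1+e_j).$$
Since $|1+e_j|=1$, this has modulus at most $(\sum_j|e_j|)^q$. As $\|e_j\|_q\le Kl\|u\|$, its contribution to $|\phi(v)|$ is at most $(Kl^2T^{-\epsilon})^q\le KT^{-p/2}$.

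If $|A|<q$, the gaps outside $A$ split $\prod_jU_j\prod_{j\in A}e_j$ into factors that depend on separated time intervals. At least $l-2q$ of these factors are single variables $U_j$ with $j\le l$. By (F5) and $|e_j|\le2$, the expectation has modulus at most $2^q(\varrho^{l-2q}+16l\bar\alpha(l))$. There are at most $(l+1)^q$ such sets, so their total is smaller than any power of $1/T$.

Thus $|\phi(v)|\le KT^{-p/2}$ on a region of volume $O(T^{p/2})$, which suffices. □

**Proof of Lemma A.1.** Choose $q\in(2,q_0)$ and $\varsigma\in(0,1/16)$ with $q(1/2-2\varsigma)>1+b$. Apply Lemma A.4 with a large exponent, independently across $i$. This gives $\xi_i$ with $P(\|S_i-\xi_i\|>T^{-\varsigma})\le KT^{-q}$.

Let $\bar Q_i$ and $\bar J_i$ be the time averages of $Q$ and $J$, and put $K_0=1+\sup_iE(\bar Q_i+\bar J_i)$. Write
$$s_i=\nabla\widehat H_i(\tau_i^0),\qquad \Xi_i=\nabla^2\widehat H_i(\tau_i^0)+A_i.$$
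For a small constant $\delta_1\le\delta_0$, call $i$ regular if
$$\bar Q_i+\bar J_i\le K_0,\qquad \sup_\tau|\widehat H_i(\tau)-H_i(\tau)|\le\chi(\delta_1)/4,$$
$$\|\Xi_i\|\le T^{-2\varsigma},\qquad \|s_i\|\le T^{\varsigma-1/2},\qquad \|S_i-\xi_i\|\le T^{-\varsigma}.$$

Markov's inequality and (F1) give $P(i\notin\mathcal I)\le KT^{-q(1/2-2\varsigma)}$. For the second condition we use a fixed finite net and the Lipschitz bound from the first. For the fourth we use that the score has moments of all orders. Since $\max_cd_i^2(c)\le2T\bar Q_i$ and all moments of $\bar Q_i$ are bounded, Hölder's inequality gives $E\omega=o(T^{-b})$. This proves (d).

Let $i$ be regular, and let $\mathcal B_i$ be the ball of radius $\delta_1$ about $\tau_i^0$. The third derivatives of $\widehat H_i$ are bounded by $K_0$ there. So for small $\delta_1$ and large $T$, the eigenvalues of $-\nabla^2\widehat H_i$ on $\mathcal B_i$ lie in a fixed interval $[k,K]$. Outside $\mathcal B_i$, we have $\widehat H_i\le\widehat H_i(\tau_i^0)-\chi(\delta_1)/2$. Hence $\widetilde\tau_i\in\mathcal B_i$, and strong concavity gives
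$$\|\widetilde\tau_i-\tau_i^0\|\le K\|s_i\|\le\delta_1/2.$$
In particular $\|Z_i\|\le KT^\varsigma$ and $\nabla\widehat H_i(\widetilde\tau_i)=0$. Expanding the last equation about $\tau_i^0$ yields
$$\|Z_i-S_i\|\le K\sqrt T(\|\Xi_i\|+\|s_i\|)\|s_i\|.$$
For regular $i$ the right side is at most $KT^{-\varsigma}$. Its expectation is $O(T^{-1/2})$, by (F1) and Cauchy–Schwarz. This proves (c) and the bounds on $Z_i$ in (a).

Put $\ell(\tau)=\widehat H_i(\widetilde\tau_i)-\widehat H_i(\tau)$. We have $\ell(\tau)\ge k\|\tau-\widetilde\tau_i\|^2$ everywhere. Inside $\mathcal B_i$ this is strong concavity. Outside, it follows from $\ell\ge\chi(\delta_1)/2$ and compactness. We also have
$$\ell(\tau')\le\ell(\tau)+K\big(\|\tau-\widetilde\tau_i\|+\|\tau'-\tau\|\big)\|\tau'-\tau\|.$$
If the sum in parentheses is at most $\delta_1/2$, this follows from the Hessian bound. Otherwise it follows because $\ell$ is $K_0$-Lipschitz.

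Together, the two inequalities give $\sqrt{\ell(\tau')}\le\sqrt{\ell(\tau)}+K\|\tau'-\tau\|$. Since $d_i(c)=\min_\alpha\sqrt{T\ell(c/\sqrt T,\alpha)}$, the rest of (a) follows.

For (b), fix $\beta=\beta^0_{g_i^0}+u/\sqrt T$. Consider the minimizers over $\alpha$ of $\ell$ and of $\frac12(\tau-\widetilde\tau_i)'A_i(\tau-\widetilde\tau_i)$. Both give points within $O(T^{\varsigma-1/2})$ of $\widetilde\tau_i$. In that neighborhood the two functions agree up to a factor $1+o(1)$. Minimizing the quadratic over $\alpha$ produces the Schur complement $M_i$. □

**Proof of Lemma A.2.** (a) The variables $\exp(\|\xi_i\|^2/(8\bar\sigma^2))$ are independent and have bounded second moments. So their average is at most $K$ w.p.a.1, which implies (a).

(b) W.p.a.1, group $g$ has at least $\pi_gN/2$ regular members. For any $C$, each of them satisfies $\operatorname{dist}(\mu_g,C)\le\kappa d_i(C)+1+\|\xi_i\|$. Squaring and averaging gives
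$$\operatorname{dist}^2(\mu_g,C)\le K(1+D(C)).$$
If $G<G^0$, some $\mu_g$ is at distance at least $d_0\sqrt T/2$ from $C_G$, so $D(C_G)\ge kT$. If $G\ge G^0$, then
$$D(C_G)\le D(\{\mu_1,\dots,\mu_{G^0}\})\le\omega+\frac{\kappa^2}N\sum_i(1+\|\xi_i\|)^2\le K.$$
So there is a center $c_g$ within a constant $K_1$ of each $\mu_g$.

(c) For a regular $i\in V(c)$ in group $g$,
$$\|c-x_i\|/\kappa\le d_i(c)\le d_i(c_g)\le\kappa(K_1+1+\|\xi_i\|).\tag{A.10}$$
Now use $\rho(c)\le\|c-x_i\|+1+\|\xi_i\|$.

(d) The first claim follows from optimality. For the second, write $C=C_G$ and $C'=C\setminus\{c\}$. Adding $z$ to $C$ saves individual $i$ the amount $(d_i^2(C)-d_i^2(z))_+$. This saving can only increase when $C$ is replaced by $C'$. Hence
$$D(C)-D(C\cup\{z\})\le D(C')-D(C'\cup\{z\})\le D(C')-D(C),$$
where the last step uses optimality of $C$.

(e) Since $\rho(c)>K_1$, the center $c$ is none of the $c_g$. Delete it and move each regular member $i$ of $V(c)$ to $c_{g_i^0}$. By (A.10), this costs at most $K\mathcal W(c)$. The irregular members cost at most $\omega$. Now apply (d). □

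**Proof of Lemma A.3.** Define $\epsilon>0$ by $a/(p+2)=1/2-2\epsilon$. Put $h=\delta G^{-1/p}$, for a small constant $\delta\in(0,1)$. For large $T$, every $G$ in the stated range has $h\ge T^{-1/2+\epsilon}$.

Choose a constant $L$ with $\sup_iP(\|S_i\|>L)\le1/8$. Tile $\mathbb R^p$ by half-open cubes of side $h$. At most $KG$ of them meet the ball of radius $L$ about the origin. Let $U$ be a union of at most $5^pG$ of these cubes. If $\delta$ is small enough, Lemma A.5 gives
$$P(\|S_i\|\le L,\ S_i\notin U)\ge\tfrac78-5^pG\,K_\epsilon(\sqrt p\,h)^p\ge\tfrac34.$$
By Hoeffding's inequality, this event occurs for at least $N_1/2$ members of group 1, except with probability $e^{-N_1/8}$. There are at most $2^{KG}$ choices of $U$, and $G\le N^{p/(p+2)}$. So w.p.a.1 this holds for all $G$ and $U$ at once.

By Lemma A.1(c) and (d), w.p.a.1 at most $N_1/4$ individuals are irregular or have $\|Z_i-S_i\|>T^{-1/2+\epsilon}$.

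Given $C$, form $U$ from those cubes that contain a point at distance less than $2h$ from $C-\mu_1$. There are at most $5^pG$ of them. We obtain at least $N_1/4$ regular members of group 1 with $\|Z_i\|\le L+1$ and $\operatorname{dist}(x_i,C)\ge h$. Each has $d_i(C)\ge h/\kappa$.

Cover the ball of radius $L+1$ by at most $Kh^{-p}$ sets of diameter $h/(2\kappa^2)$. One set contains the $Z_i$ of at least $kNh^p$ of these individuals. Insert the point $x_j$ of one of them. Each then has $d_i(x_j)\le h/(2\kappa)$ and saves at least $3h^2/(4\kappa^2)$. Hence $I(C)\ge kh^{p+2}$, which is a constant multiple of $G^{-1-2/p}$. □
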